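# A Surrogate Method for Monotone Structured Variational Inequalities on Compact Sets, with Evaluation Cost Independent of the Coupling and of the Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Splitting methods for monotone structured variational inequalities evaluate every block operator in every iteration. We show that almost all of these evaluations can be dropped. Let $f$ be monotone on a compact convex subset of $R^d$, with values in a known compact convex set. We construct a deterministic surrogate that replaces $f$ in an arbitrarily long, adaptively chosen sequence of subproblems. It preserves the averaged inequality behind ergodic convergence proofs up to a relative error $\varepsilon$, and it evaluates $f$ only $O(d\log(2/\varepsilon))$ times in total. In the worst case, a single problem already needs that many evaluations. With this surrogate, the alternating direction method keeps its $O(1/K)$ ergodic rate, while its first $K$ iterations evaluate a block of dimension $d$ only $O(d\log(K+1))$ times. Moreover, any number of bounded, Hölder continuous and Hölder smooth blocks can be coupled through any known convex set, and each is evaluated at its own cutting-plane, extragradient or accelerated rate. The results count function evaluations; the surrogate also computes centroids of log-concave measures.

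**Keywords**—variational inequalities, monotone function, alternating direction method, evaluation complexity.

## I. Introduction

Given a closed convex set $\Omega$ and a mapping $F$, the variational inequality VI$(F,\Omega)$ asks for a point $u^*\in\Omega$ with

$$(u-u^*)^\top F(u^*)\ge 0,\quad \forall u\in\Omega. \tag{1}$$

Convex programs, saddle-point problems and many equilibrium models have this form [1]. They are often structured, in the sense that

$$u=(x,y),\qquad F(u)=(f(x),g(y)),\qquad \Omega=\{(x,y)\in X\times Y: Ax+By=b\},$$

where $X\subset R^n$ and $Y\subset R^m$ are closed convex sets, $f$ and $g$ are monotone, and $b\in R^r$. A multiplier $\lambda$ for the linear constraint leads to the problem VI$(Q,W)$ with

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\ g(y)-B^\top\lambda\\ Ax+By-b\end{pmatrix},\quad W=X\times Y\times R^r. \tag{2}$$

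The alternating direction method (ADM) [2] solves one subproblem in $x$ and one in $y$ per iteration, and has the ergodic rate $O(1/K)$ after $K$ iterations [3]. The descent-projection method of Sun and Liu [4] replaces the subproblems by projections, function evaluations and a line search, and asks only that $f$ and $g$ be continuous and monotone.

Both methods return to $f$ and $g$ in every iteration. A small block may therefore be evaluated very often because the coupling is ill-conditioned, or because the other block is hard. On its own, a bounded monotone block of dimension $n$ needs only $O(n\log(1/\varepsilon))$ evaluations [5,6]. When evaluations are the main expense, one wants to know whether the coupling has to cost anything.

Two lines of work give partial answers. Sliding methods [7–9] obtain separate evaluation counts for different terms, but these counts are dimension-free and grow like powers of $1/\varepsilon$. For convex minimization, Dong, Jiang, Lee, Padmanabhan and Ye [10] combined cutting planes with an interior-point method and obtained a total count nearly linear in the sum of the block dimensions. Ghadiri et al. [11] refined that method to bound communication. These algorithms use the epigraphs of the blocks and charge every block its dimension, so they cover neither monotone operators nor smooth blocks of very large dimension. Nesting a gradient method and a cutting-plane method [12] multiplies their counts; see [13] for recent work on avoiding accurate inner solves in saddle-point problems.

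In this paper we change the operator that a splitting method sees. All block sets are compact, the relevant bounds on the operators are known, and the guarantees are for averaged iterates. We prove the following.

1. A bounded monotone block of dimension $d$ has a surrogate that serves any number of adaptively chosen subproblems with $O(d\log(2/\varepsilon))$ evaluations in total, where $\varepsilon$ is the relative error in the averaged subproblem inequality (Theorems 3.1 and 3.2).
2. ADM with these surrogates keeps its $O(1/K)$ rate. Its first $K$ iterations use $O(n\log(K+1))$ evaluations of $f$ and $O(m\log(K+1))$ evaluations of $g$ (Theorem 3.4). No Lipschitz condition is needed.
3. Under any known convex coupling of any number of blocks, each block can be evaluated at its own cutting-plane, extragradient or accelerated rate, and the errors add (Theorem 4.1). In the classes where these single-block rates are known to be optimal, this is optimal for deterministic methods up to constants (Theorem 4.2 and Remark 4.1).

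We are not aware of an earlier bound of the first kind, even for subgradient maps.

Several ingredients are borrowed. The lifting that makes monotonicity linear is Fitzpatrick's [14]. The surrogate plays an approachability game [15] through a conic reduction as in [16]; response-based approachability [17] would evaluate $f$ once per step. Exponential weights on a convex body appear in [18], and cuts through the centroid of such a density appear in [10]. The new point is that one partition function on a cone controls both the error of the surrogate and the number of its evaluations.

Section II gives definitions and two known inequalities. Section III constructs the surrogate and applies it to ADM. Section IV treats arbitrary couplings and lower bounds, and Section V concludes.

## II. Preliminaries

We write $P_X$ for the Euclidean projection onto $X$, and $\|z\|_M^2=z^\top Mz$.

**Definition 2.1.** A *block* consists of a nonempty compact convex set $X\subset R^d$, a map $f:X\to R^d$ and a function $\Delta$ on $X\times X$, of one of two kinds.

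- In a *monotone block*, $(x-x')^\top(f(x)-f(x'))\ge0$ on $X\times X$, and $\Delta(u,x)=(u-x)^\top f(x)$.
- In a *potential block*, $f(x)$ is a subgradient at $x$ of a convex function $\varphi$ on $X$, and $\Delta(u,x)=\varphi(u)-\varphi(x)$.

In both cases $f$ is monotone and $\Delta(u,x)\ge(u-x)^\top f(x)$. For blocks $1,\dots,q$ and a nonempty closed convex set $\Omega\subset X_1\times\dots\times X_q$, the error of $u\in\Omega$ is

$$\mathrm{err}(u)=\sup_{x\in\Omega}\sum_{i=1}^q\Delta_i(u_i,x_i). \tag{3}$$

For monotone blocks this is the usual dual gap function. If the maps are continuous, it vanishes exactly at the solutions of (1), by Minty's lemma [1]. For potential blocks it is the objective error.

**Definition 2.2.** An *$\varepsilon$-surrogate with horizon $T$* for a block is a procedure that runs for $T$ *ticks*. At tick $t$ it announces a map $f_t(x)=a_t+\mu_tx$ with $\mu_t\ge0$. It then receives a point $x_t\in X$, which may be chosen in any way with knowledge of $f_t$. With $\bar x=\frac1T\sum_tx_t$, it guarantees that

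$$\Delta(\bar x,x)\le\frac1T\sum_{t=1}^T(x_t-x)^\top f_t(x_t)+\varepsilon,\quad\forall x\in X. \tag{4}$$

It may evaluate $f$ at points of $X$ at any time. Its *cost* is the largest possible total number of evaluations.

If every $f_t$ were $f$ itself, (4) would hold with $\varepsilon=0$. The maps $f_t$ are not required to approximate $f$ at any point.

**Lemma 2.1.** (Grünbaum's inequality and a density bound; see [19].) Let $\xi$ be a real random variable with a log-concave density, mean $\bar\xi$ and standard deviation $\sigma$. Then $\Pr(\xi\le\bar\xi-\eta\sigma)\ge1/e-\eta$ for $\eta\ge0$. Every nonzero linear form of a random vector with a log-concave density has a log-concave density.

**Lemma 2.2.** (Hoeffding [20].) If $\xi$ takes values in an interval of length $l$, then $\mathbb E e^{-\xi}\le\exp(-\mathbb E\xi+l^2/8)$.

**Assumptions.** The sets and the coupling are known. Each map is accessed only by evaluating it at points of its own set, and values of $\varphi$ are never used. Each block is of one of the following types, with known constants.

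- **(a)** It is a monotone or potential block with $f(X)\subset V$, where $V$ is a known compact convex set. The number $S>0$ bounds $(x-x')^\top(v-v')$ for all $x,x'\in X$ and $v,v'\in V$.
- **(b)** It is a monotone block with $\mathrm{diam}\,X\le D$ and $\|f(x)-f(x')\|\le H\|x-x'\|^\nu$, where $D,H>0$ and $0\le\nu\le1$.
- **(c)** It is a potential block with the same bounds as in (b).

Every continuous monotone map on a compact set is of type (a) once a bound on its values is known.

## III. Algorithm and convergence

We first construct a surrogate for a block of type (a), for $0<\varepsilon\le S$. Translating $X$ and $V$ does not affect (4), so we assume that both contain the origin. After scaling we also assume $S=1$. Then $|x^\top v|\le1$ and $|(x-x')^\top(v-v')|\le1$ for all $x,x'\in X$ and $v,v'\in V$.

Let $P=X\times V\times[-1,3]$. For $z=(x',v')\in X\times V$ and $p=(x,v,s)\in P$, put

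$$\ell_z(p)=s-x^\top v+(x-x')^\top(v-v'). \tag{5}$$

The two terms $x^\top v$ cancel, so $\ell_z$ is affine in $p$. Call $p$ *admissible* if $\ell_{(x',f(x'))}(p)\ge0$ for every $x'\in X$.

**Lemma 3.1.**

(i) We have $-3\le\ell_z\le5$ on $P$, and every $p\in P$ with $s\ge2$ is admissible.

(ii) If $x'=x$ or $v'=v$, then $\ell_z(p)=s-x^\top v$.

(iii) Let $z_t=(x_t,v_t)\in X\times V$ for $t\le\tau$, let $u$ be the mean of the $x_t$, and let $x\in X$. Then some admissible $p$ satisfies

$$\sum_{t\le\tau}\ell_{z_t}(p)=\sum_{t\le\tau}(x_t-x)^\top v_t-\tau\Delta(u,x). \tag{6}$$

**Proof.** Part (i) follows from $|\ell_z(p)-s|\le2$, and (ii) follows from (5).

For (iii) in a monotone block, take $p=(x,f(x),x^\top f(x))$. Then $\ell_z(p)=(x-x')^\top(f(x)-v')$. This gives admissibility and (6).

In a potential block, let $\Theta(x,u)=\varphi(x)-\varphi(u)-(x-u)^\top f(u)\ge0$. Since $\Theta(x,u)+\Theta(u,x)=(x-u)^\top(f(x)-f(u))\le1$, the point

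$$p=\big(x,\ f(u),\ x^\top f(u)+\Theta(x,u)\big)$$

lies in $P$. It satisfies

$$\ell_z(p)=\varphi(x)-\varphi(u)+(u-x')^\top f(u)+(x'-x)^\top v'.$$

For $v'=f(x')$ the right side equals $\Theta(x,x')+\Theta(x',u)\ge0$, so $p$ is admissible. Summing over $z=z_t$ gives (6). This completes the proof.

**Remark 3.1.** Part (ii) is the basis of the algorithm. If $s<x^\top v$, one evaluation at $x$ produces an inequality that separates $p$ from all admissible points. If $s\ge x^\top v$, announcing $v$ gives $\ell_{(x_t,v)}(p)\ge0$ for every reply $x_t$, and no evaluation is needed.

Set

$$h=\dim X+\dim V+2\le2d+2,\qquad \Lambda=\ln\frac1\varepsilon,\qquad \delta=\frac{\varepsilon}{20+2\Lambda},\qquad R=\frac h\delta,$$

and define the truncated cone

$$C_0=\{\rho(1,p):0\le\rho\le R,\ p\in P\}.$$

It is a compact convex set of dimension $h$. Volumes and densities are taken in its linear span. We extend $\ell_z$ to a linear form on this span by $\ell_z(\rho(1,p))=\rho\,\ell_z(p)$.

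**Algorithm 3.1**

**Step 0:** Choose an integer $T\ge16h/\delta^2$. Set $C:=C_0$, $L:=0$ and $t:=1$.

**Step 1:** Let $\pi$ be the probability measure on $C$ with density proportional to $e^{-L}$. Let $\zeta=\rho(1,x,v,s)$ be its centroid, or any point of $C$ with $\rho>0$ such that

$$|a(\zeta)-\mathbb E_\pi a|\le\frac\delta8\,\mathrm{sd}_\pi(a)\quad\text{for every linear form }a, \tag{7}$$

where sd denotes the standard deviation.

**Step 2:** If $s<x^\top v$, evaluate $f(x)$, set $C:=C\cap\{\ell_{(x,f(x))}\ge0\}$, and go to Step 1.

**Step 3:** Otherwise announce the constant map $f_t\equiv v$ and receive $x_t$. Set $z_t=(x_t,v)$ and $L:=L+\ell_{z_t}/T$. If $t=T$, stop. Otherwise set $t:=t+1$ and go to Step 1.

The set $C$ always contains $\rho(1,p)$ for all admissible $p$ and all $0\le\rho\le R$. By Lemma 3.1(i) it has positive volume, so $\pi$ is well defined. The analysis bounds

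$$Z=\int_Ce^{-L}$$

from both sides.

**Lemma 3.2.** At any moment, if $N$ evaluations have been made, then $Z\le e^{h-0.44N}\,\mathrm{vol}(C_0)$.

**Proof.** Initially $Z=\mathrm{vol}(C_0)$. Consider an evaluation in Step 2, and write $\ell=\ell_{(x,f(x))}$. By Lemma 3.1(ii), $\ell(\zeta)<0$, so every point with $\ell\le\ell(\zeta)$ is removed. By (7), Lemma 2.1 and $\delta\le1/20$, these points have $\pi$-measure at least $1/e-1/160>0.36$. Hence $Z$ is multiplied by at most $0.64<e^{-0.44}$.

Now consider Step 3, and write $\ell=\ell_{z_t}$. By Lemma 3.1(ii), $\ell(\zeta)\ge0$. On $C$ the form $\ell$ takes values in $[-3R,5R]$, so $\mathrm{sd}_\pi(\ell)\le4R$. Thus (7) gives $\mathbb E_\pi\ell\ge-\delta R/2=-h/2$. By Lemma 2.2 and the choice of $T$, the step multiplies $Z$ by

$$\mathbb E_\pi e^{-\ell/T}\le\exp\Big(\frac h{2T}+\frac{8R^2}{T^2}\Big)\le e^{h/T}.$$

Step 3 is executed at most $T$ times. This completes the proof.

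**Lemma 3.3.** At any moment and for every $\zeta\in C$,

$$Z\ge\tfrac14\,\delta^h\,e^{-(1-\delta)L(\zeta)-5h}\,\mathrm{vol}(C_0).$$

**Proof.** Let $C^+$ be the part of $C_0$ generated by the points of $P$ with $s\ge2$. It has a quarter of the volume of $C_0$, and $C^+\subset C$ by Lemma 3.1(i). By convexity, $C$ contains $(1-\delta)\zeta+\delta C^+$, which has volume $\frac14\delta^h\mathrm{vol}(C_0)$. Since $L\le5R$ on $C_0$, we have $L\le(1-\delta)L(\zeta)+5h$ on this set. This completes the proof.

We state the main theorem in the original units.

**Theorem 3.1.** Consider a block of type (a) in $R^d$, and let $0<\varepsilon\le S$. For every horizon

$$T\ge32(d+1)(S/\varepsilon)^2\big(20+2\ln(S/\varepsilon)\big)^2,$$

Algorithm 3.1 is an $\varepsilon$-surrogate of cost at most

$$5(d+1)\big(10+\ln(S/\varepsilon)\big).$$

Moreover, for every $1\le\tau\le T$, the mean $\bar x_\tau$ of $x_1,\dots,x_\tau$ satisfies

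$$\tau\Delta(\bar x_\tau,x)\le\sum_{t\le\tau}(x_t-x)^\top f_t(x_t)+\varepsilon T,\quad\forall x\in X. \tag{8}$$

**Proof.** Take $S=1$ as above. We have $\ln4\le h$ and

$$\ln(1/\delta)=\Lambda+\ln(20+2\Lambda)\le3+1.1\Lambda.$$

Lemmas 3.2 and 3.3 therefore give, at every moment,

$$0.44N-(1-\delta)L(\zeta)\le h(10+1.1\Lambda),\quad\forall\zeta\in C. \tag{9}$$

Taking $\zeta=0$ yields $N\le5(d+1)(10+\Lambda)$. In particular, the algorithm terminates.

Next apply (9) just after tick $\tau$, with $\zeta=R(1,p)$ and $p$ from Lemma 3.1(iii). Since $N\ge0$ and $h/R=\delta$,

$$\frac1T\sum_{t\le\tau}\ell_{z_t}(p)\ge-\frac\delta{1-\delta}(10+1.1\Lambda)\ge-\varepsilon.$$

By (6) this is (8), and the case $\tau=T$ is (4). This completes the proof.

**Remark 3.2.** With exact centroids the algorithm is deterministic. Condition (7) also allows sampling: by Chebyshev's inequality, the mean of polynomially many samples from $\pi$ satisfies it with high probability. We always have $C^+\subset C\subset C_0$ and $|L|\le5R$ on $C$. So when $X$ and $V$ are Euclidean balls, the sampling algorithm of [19] gives a randomized implementation. Its running time is polynomial in $d$, $T$ and the inverse failure probability.

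A splitting method asks for solutions of subproblems VI$(f+G,X)$, where $G$ is affine and monotone. We replace each such request by a *call of length $J$* to a surrogate. The call runs $J$ ticks, takes $x_t$ to be a solution of the affine problem VI$(f_t+G,X)$ at each of them, and returns the mean of these $J$ points. The affine problems are solvable because $X$ is compact, and they do not involve $f$.

**Theorem 3.2.** Let $G_1,\dots,G_K$ be affine monotone maps, each of which may depend on all earlier answers. Let $J_1,\dots,J_K$ be positive integers with sum $T$, and put $\alpha_k=J_k/T$. Suppose that an $\varepsilon$-surrogate with horizon $T$ answers the call of length $J_k$ for $G_k$ by $x^k$. Then $\bar x=\sum_k\alpha_kx^k$ satisfies

$$\Delta(\bar x,x)+\sum_{k=1}^K\alpha_k(x^k-x)^\top G_k(x^k)\le\varepsilon,\quad\forall x\in X. \tag{10}$$

**Proof.** At each tick of call $k$ we have $(x_t-x)^\top f_t(x_t)\le(x-x_t)^\top G_k(x_t)$. The function $\xi\mapsto(x-\xi)^\top G_k(\xi)$ is concave, because $G_k$ is affine and monotone. Hence

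$$\sum_{t\text{ in call }k}(x_t-x)^\top f_t(x_t)\le J_k(x-x^k)^\top G_k(x^k). \tag{11}$$

Sum over $k$ and use (4). This completes the proof.

Exact solutions of the $K$ subproblems satisfy (10) with $\varepsilon=0$. So any convergence proof that uses its subproblems only through (10) remains valid up to $\varepsilon$. Multiplying all $J_k$ by one integer meets the lower bound on $T$ without changing the weights. For a block of type (a), the number of evaluations is thus independent of $K$ and of the maps $G_k$.

We apply this to (2), with one surrogate for $f$ and one for $g$.

**Algorithm 3.2**

**Step 0:** Choose $w^0\in W$, $\beta>0$, and symmetric positive semidefinite matrices $M_1,M_2$. Set $k:=1$.

**Step 1:** Obtain $x^k$ by calling the surrogate of $f$ with

$$G_k(x)=-A^\top[\lambda^{k-1}-\beta(Ax+By^{k-1}-b)]+M_1(x-x^{k-1}).$$

**Step 2:** Obtain $y^k$ by calling the surrogate of $g$ with

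$$G'_k(y)=-B^\top[\lambda^{k-1}-\beta(Ax^k+By-b)]+M_2(y-y^{k-1}).$$

**Step 3:** Set $\lambda^k=\lambda^{k-1}-\beta(Ax^k+By^k-b)$ and $k:=k+1$, and go to Step 1.

The choice $M_1=M_2=0$ corresponds to the classical ADM. If $M_1+\beta A^\top A$ and $M_2+\beta B^\top B$ are positive multiples of the identity, each affine problem is one projection onto $X$ or $Y$. Each iteration then uses a bounded number of products with $A$, $B$ and their transposes.

Define

$$\tilde w^k=\big(x^k,\ y^k,\ \lambda^k+\beta B(y^k-y^{k-1})\big),\qquad \bar w^K=\frac1K\sum_{k=1}^K\tilde w^k,$$

$$E_k(w)=\tfrac12\|x^k-x\|_{M_1}^2+\tfrac12\|y^k-y\|^2_{M_2+\beta B^\top B}+\tfrac1{2\beta}\|\lambda^k-\lambda\|^2 .$$

The next lemma is the computation of He and Yuan [3], written without assuming that the subproblems are solved.

**Lemma 3.4.** For every $w\in W$,

$$\begin{aligned}(\tilde w^k-w)^\top Q(w)\le{}&E_{k-1}(w)-E_k(w)+(x^k-x)^\top\big(f(x)+G_k(x^k)\big)\\&+(y^k-y)^\top\big(g(y)+G'_k(y^k)\big).\end{aligned} \tag{12}$$

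**Proof.** Let $Q_0$ be $Q$ with $f$ and $g$ removed. It is affine with a skew-symmetric linear part, so $(\tilde w^k-w)^\top Q_0(w)=(\tilde w^k-w)^\top Q_0(\tilde w^k)$. Write $\dot x=x^k-x^{k-1}$, and define $\dot y$ and $\dot\lambda$ likewise. Steps 1–3 give

$$Q_0(\tilde w^k)=\big(G_k(x^k)-M_1\dot x,\ \ G'_k(y^k)-(M_2+\beta B^\top B)\dot y,\ \ -\dot\lambda/\beta\big).$$

Use the identity $2(x^k-x)^\top M\dot x=\|x^k-x\|_M^2-\|x^{k-1}-x\|_M^2+\|\dot x\|_M^2$ and its analogues for $y$ and $\lambda$. The right side of (12) minus its left side then equals

$$\tfrac12\|\dot x\|_{M_1}^2+\tfrac12\|\dot y\|_{M_2}^2+\tfrac1{2\beta}\|\dot\lambda+\beta B\dot y\|^2\ge0.$$

This completes the proof.

**Theorem 3.3.** Run $K$ iterations of Algorithm 3.2 with calls of a common length $J$. Use an $\varepsilon_1$-surrogate for $f$ and an $\varepsilon_2$-surrogate for $g$, both with horizon $KJ$. Then

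$$(\bar w^K-w)^\top Q(w)\le\frac{E_0(w)}K+\varepsilon_1+\varepsilon_2,\quad\forall w\in W.$$

**Proof.** Average (12) over $k$. Apply (10) to both blocks, using $\Delta(u,x)\ge(u-x)^\top f(x)$ and the same inequality for $g$. This completes the proof.

The number of iterations need not be fixed in advance. Divide the iterations into consecutive phases $j=1,2,\dots$, of lengths $K_j=2^{2^j}$. In phase $j$, use for each block a fresh copy of Algorithm 3.1 with accuracy $2^{-j}S/K_j$ and horizon $K_jJ$. Here the call length $J$ is chosen for that phase so that Theorem 3.1 applies.

**Theorem 3.4.** Let $f$ and $g$ be of type (a), with constants $S_f$ and $S_g$. With this schedule, the following hold for Algorithm 3.2.

(1) For every $K\ge1$ and $w\in W$,

$$(\bar w^K-w)^\top Q(w)\le\frac{E_0(w)+S_f+S_g}{K}.$$

(2) The first $K$ iterations use $O(n\log(K+1))$ evaluations of $f$ and $O(m\log(K+1))$ evaluations of $g$, with absolute constants.

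(3) If $f$ and $g$ are continuous and VI$(Q,W)$ has a solution, then $\{\bar w^K\}$ is bounded and all its cluster points are solutions.

**Proof.** By (8) and (11), the sum of $(x^k-x)^\top(f(x)+G_k(x^k))$ over any initial segment of phase $j$ is at most $2^{-j}S_f$. The same holds for $g$. Summing (12) gives

$$K(\bar w^K-w)^\top Q(w)+E_K(w)\le E_0(w)+S_f+S_g, \tag{13}$$

which proves (1).

By Theorem 3.1, phases $1,\dots,j$ together use $O(n2^j)$ evaluations of $f$. If iteration $K$ lies in phase $j\ge2$, then $K>K_{j-1}$, so $2^j\le2\log_2K$. The same argument applies to $g$, and (2) follows.

Let $w$ in (13) be a solution. Then the first term is nonnegative, so $\{\lambda^K\}$ is bounded. Since $X$ and $Y$ are compact, $\{\bar w^K\}$ is bounded. By (1), a cluster point $\bar w$ satisfies $(\bar w-w)^\top Q(w)\le0$ for all $w\in W$. Minty's lemma shows that it is a solution. This completes the proof.

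## IV. Arbitrary Couplings and Lower Bounds

A block of very large dimension should be charged according to its regularity. The next two lemmas put Tseng's method [21] and Nesterov's method for Hölder gradients [22] into the form of Definition 2.2. They follow the sliding idea of [7,8], and we include proofs for completeness.

In both lemmas, $N$ is a positive integer, $\theta=D/\sqrt N$, and the ticks are grouped into consecutive epochs. The announced map is fixed during epoch $k$, and $y_k$ denotes the mean of the points received in that epoch. Since $\xi\mapsto(\xi-x)^\top f_t(\xi)$ is convex, the mean of $(x_t-x)^\top f_t(x_t)$ over epoch $k$ is at least $(y_k-x)^\top f_t(y_k)$.

**Lemma 4.1.** For every horizon $T\ge N$, a block of type (b) has an $\varepsilon$-surrogate of cost at most $2N$, with

$$\varepsilon=\tfrac32HD^{1+\nu}N^{-(1+\nu)/2}.$$

**Proof.** Use epochs of $J=\lceil T/N\rceil$ ticks, the last one possibly shorter. There are at most $N$ epochs. Let epoch $k$ have $\gamma_kJ$ ticks. Put $\mu=H\theta^{\nu-1}$ and choose $c_1\in X$. In epoch $k$ announce $f_t(x)=f(c_k)+\mu(x-c_k)$. Afterwards set

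$$d_k=y_k-c_k-\frac{f(y_k)-f(c_k)}\mu,\qquad c_{k+1}=P_X(c_k+\gamma_kd_k).$$

By monotonicity, the mean of $(x_t-x)^\top(f_t(x_t)-f(x))$ over the epoch is at least

$$(y_k-x)^\top\big(f_t(y_k)-f(y_k)\big)=\mu\,(y_k-x)^\top d_k.$$

Expanding squares gives

$$2(y_k-x)^\top d_k=\|c_k+d_k-x\|^2-\|c_k-x\|^2+\|y_k-c_k\|^2-\|y_k-c_k-d_k\|^2.$$

The last square is at most $\theta^{2-2\nu}\|y_k-c_k\|^{2\nu}\le\|y_k-c_k\|^2+\theta^2$. Since $0<\gamma_k\le1$, convexity of the squared norm and nonexpansiveness of $P_X$ yield

$$2\gamma_k(y_k-x)^\top d_k\ge\|c_{k+1}-x\|^2-\|c_k-x\|^2-\gamma_k\theta^2.$$

Multiply by $\mu J/(2T)$ and sum over $k$. Using $\sum_k\gamma_k=T/J$ and $J/T\le2/N$, we obtain

$$\frac1T\sum_t(x_t-x)^\top\big(f_t(x_t)-f(x)\big)\ge-\tfrac32\mu\theta^2=-\varepsilon.$$

This completes the proof.

**Lemma 4.2.** For every horizon $T\ge N^2$, a block of type (c) has an $\varepsilon$-surrogate of cost at most $N$, with

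$$\varepsilon=8HD^{1+\nu}N^{-(1+3\nu)/2}.$$

**Proof.** For $k=1,\dots,N$, let epoch $k$ end at tick $T_k=\lceil Tk^2/N^2\rceil$. Put $\Gamma_0=0$, $\Gamma_k=T_k/T$ and $\gamma_k=\Gamma_k-\Gamma_{k-1}$. Then $\Gamma_k\ge k^2/N^2$ and $0<\gamma_k\le2k/N^2$, so

$$\gamma_k^{1+\nu}\Gamma_k^{-\nu}\le4N^{-1-\nu}.$$

Choose $u_0=y_0\in X$, and let $u_k$ be the mean of $x_1,\dots,x_{T_k}$. Put $\sigma=8HN^{-1-\nu}\theta^{\nu-1}$. In epoch $k$ announce

$$f_t(x)=f(c_k)+\frac\sigma{\gamma_k}(x-y_{k-1}),\qquad\text{where } c_k=\frac{\Gamma_{k-1}u_{k-1}+\gamma_ky_{k-1}}{\Gamma_k}.$$

Write $e_k=\|y_k-y_{k-1}\|$. Then $\|u_k-c_k\|=\gamma_ke_k/\Gamma_k$. The Hölder condition gives

$$\varphi(u_k)\le\varphi(c_k)+(u_k-c_k)^\top f(c_k)+H\|u_k-c_k\|^{1+\nu}.$$

Multiply by $\Gamma_k$ and use $\Gamma_ku_k=\Gamma_{k-1}u_{k-1}+\gamma_ky_k$, the subgradient inequality at $c_k$, and $e_k^{1+\nu}\le\theta^{\nu-1}(e_k^2+\theta^2)$. This gives

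$$\Gamma_k\varphi(u_k)\le\Gamma_{k-1}\varphi(u_{k-1})+\gamma_k\varphi(x)+\gamma_k(y_k-x)^\top f(c_k)+\tfrac\sigma2(e_k^2+\theta^2).$$

The contribution of epoch $k$ to $\frac1T\sum_t(x_t-x)^\top f_t(x_t)$ is at least

$$\gamma_k(y_k-x)^\top f(c_k)+\tfrac\sigma2\big(\|y_k-x\|^2-\|y_{k-1}-x\|^2+e_k^2\big).$$

Combining these two bounds and summing over $k$ proves (4), with error $\frac\sigma2(D^2+N\theta^2)=\sigma D^2=\varepsilon$. This completes the proof.

**Theorem 4.1.** Consider $q$ blocks of types (a)–(c), in any mixture, and any known nonempty closed convex set $\Omega\subset X_1\times\dots\times X_q$. Let $\varepsilon_1,\dots,\varepsilon_q>0$, with $\varepsilon_i\le S_i$ for blocks of type (a). A deterministic method finds $u\in\Omega$ with $\mathrm{err}(u)\le\sum_i\varepsilon_i$, while evaluating $f_i$ at most

$$\begin{cases}5(d_i+1)\big(10+\ln(S_i/\varepsilon_i)\big)&\text{times for type (a)},\\[2pt]2\big\lceil(3H_iD_i^{1+\nu_i}/(2\varepsilon_i))^{2/(1+\nu_i)}\big\rceil&\text{times for type (b)},\\[2pt]\big\lceil(8H_iD_i^{1+\nu_i}/\varepsilon_i)^{2/(1+3\nu_i)}\big\rceil&\text{times for type (c)}.\end{cases}$$

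These bounds hold for all $i$ simultaneously. They do not depend on $q$, on $\Omega$, or on the other blocks.

**Proof.** Run the surrogates of Theorem 3.1 and Lemmas 4.1 and 4.2 with one sufficiently large horizon $T$. At tick $t$, the announced maps $f_{i,t}$ form the gradient of a known convex quadratic function. Let $x^t$ minimize this function over $\Omega$, and give $x_i^t$ to surrogate $i$. Then

$$\sum_i(x_i^t-x_i)^\top f_{i,t}(x_i^t)\le0,\quad\forall x\in\Omega.$$

Adding the inequalities (4) shows that $u=\frac1T\sum_tx^t$ has the stated error. This completes the proof.

Terms that share variables are covered by putting the identifications into $\Omega$. For example, consider

$$\min_{y\in Y}\ \psi(y)+\varphi(Ay),$$

where $Y$ is compact, $\psi$ is convex with a Lipschitz gradient on a space of any dimension, and $\varphi$ is convex and Lipschitz on $R^n$. Theorem 4.1 gives error $\varepsilon$ with $O(\varepsilon^{-1/2})$ gradients of $\psi$ and $O(n\log(1/\varepsilon))$ subgradients of $\varphi$. Gradient sliding [7] uses $O(\varepsilon^{-2})$ subgradients for this problem. Solving each proximal subproblem by cutting planes uses $O(n\varepsilon^{-1/2}\log(1/\varepsilon))$.

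We finish with the converse. Let $\mathcal F_i$ be a uniformly bounded class of blocks on $X_i$. Let $\mathcal E_i(N)$ be the infimum, over deterministic methods with at most $N$ evaluations, of the worst-case error on $\mathcal F_i$ for that block alone.

**Theorem 4.2.** Let $\Omega=X_1\times\dots\times X_q$. A deterministic method that evaluates each $f_i$ at most $N_i$ times has worst-case error at least $\sum_i\mathcal E_i(N_i)$ on $\mathcal F_1\times\dots\times\mathcal F_q$.

**Proof.** For a list $\mathcal H$ of evaluations of block $i$, let $\mathcal E_i(\mathcal H,N)$ be the minimax error over the members consistent with $\mathcal H$, with $N$ further evaluations allowed. Fix $\eta>0$. If $N\ge1$, every new query has a consistent answer, giving a list $\mathcal H'$, with

$$\mathcal E_i(\mathcal H',N-1)\ge\mathcal E_i(\mathcal H,N)-\eta.$$

Otherwise that query would start a better method. Give such answers separately in every block.

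When the method returns $u$, each $\mathcal F_i$ contains a consistent member on which $u_i$ has error at least $\mathcal E_i(N_i)-(N_i+1)\eta$. On a product set, (3) is the sum of the block errors. Let $\eta\to0$. This completes the proof.

**Remark 4.1.** The following single-block lower bounds are known, with absolute constants $c,c'>0$.

- For potential blocks of type (a), with $X$ a cube and $V$ an $\ell_1$ ball, $\mathcal E(N)\ge cSe^{-c'N/d}$ [5,23].
- For type (b) with $\nu=1$, on a product of two Euclidean balls with $d\ge c'N$, $\mathcal E(N)\ge cHD^2/N$ [24].
- For type (c) on a Euclidean ball with $d\ge c'N$, $\mathcal E(N)\ge cHD^{1+\nu}N^{-(1+3\nu)/2}$ [5].

The first bound also holds, with other constants, for monotone blocks. To see this, suppose that a subgradient map has dual gap at most $\gamma>0$ at $u$, and let $x^*$ minimize $\varphi$. At $x_\tau=x^*+\tau(u-x^*)$, $0\le\tau<1$, we have

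$$(u-x^*)^\top f(x_\tau)\le\min\{\gamma/(1-\tau),\ \gamma+S\}.$$

Integrating over $\tau$ gives $\varphi(u)-\varphi(x^*)\le\gamma(1+\ln(1+S/\gamma))$.

For any mixture of these classes, Theorems 4.1 and 4.2 therefore match, up to absolute constants in the errors and in the evaluation counts. In this sense the worst coupling is no harder than no coupling. The cost in Theorem 3.1 is also of optimal order, since an $\varepsilon$-surrogate solves the single-block problem.

## V. Conclusion

A bounded monotone block of dimension $d$ on a compact set can serve any number of subproblems with $O(d\log(2/\varepsilon))$ evaluations in total, at relative error $\varepsilon$ in the averaged subproblem inequality. As a consequence, ADM keeps its ergodic rate with logarithmically many evaluations. Blocks of different regularity can also be coupled without increasing the evaluation cost of any of them.

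The method trades evaluations for arithmetic. Algorithm 3.1 runs polynomially many ticks, each with a centroid computation, and we report no numerical experiments. Unlike [4], we assume compact sets and do not prove convergence of the unaveraged iterates. A surrogate with cheap closed-form updates, and one that preserves last-iterate guarantees, remain to be found.
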